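\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA*}{Theorem A}
\newtheorem*{theoremB*}{Theorem B}
\newtheorem*{theoremC*}{Theorem C}
\newtheorem*{ass*}{Assumptions}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\begin{center}
{\LARGE Desingularization of Sweeping Processes\\[4pt] with Tame Speed}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

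\bigskip

\noindent\textbf{Abstract.} A bounded sweeping process can be desingularized when its graph is closed and definable in an o-minimal structure. We show that definability of the speed can replace definability of the moving set. Let $S$ have closed graph and uniformly bounded values. Suppose that the speed at which $S(t)$ retreats, along each limiting normal to the graph, is comparable to a definable function $V(t,x)\in[0,+\infty]$ which is upper semicontinuous in $x$. (When the graph is a $\cC^1$ domain, this speed is the oriented modulus of Daniilidis and Tapia-Garc\'ia.) Then the oriented talweg is finite outside a finite set and integrable, and the oriented modulus can be desingularized. The bounds depend only on $V$, the comparison constant and the bound on the values. The process need be neither monotone nor definable, and the statement is false for the usual symmetric modulus. We also obtain the K\L-inequality for Lipschitz functions whose subgradient norms are comparable to a lower semicontinuous definable function of $(x,f(x))$. Finally, we bound the total advance of any front driven by a continuous definable normal velocity, of arbitrary sign, that vanishes outside a ball.

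\tableofcontents

\section{Introduction}

Let $f:\R^n\to\R$ be $\cC^1$-smooth and definable in an o-minimal structure, and let $K$ be compact. Extending the work of \L ojasiewicz \cite{L}, Kurdyka \cite{K} proved that for every $\bar r$ there is a continuous increasing function $\psi$ on some interval $[\bar r,\bar r+\rho)$, smooth in its interior, with
\begin{equation}\label{KL}
\|\nabla(\psi\circ f)(x)\|\ge1\qquad\text{whenever }x\in K,\ \ \bar r<f(x)<\bar r+\rho .
\end{equation}
This K\L-inequality bounds the lengths of the gradient curves in $K$. It was extended to nonsmooth definable functions in \cite{BDLS}. Daniilidis and Drusvyatskiy \cite{DD} extended it to definable multivalued maps $S:\R\rightrightarrows\R^n$: a change of time makes the coderivative bounded, and the bounded orbits of the sweeping process $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$ have finite length.

Without definability, \eqref{KL} can fail even for $\cC^2$ convex functions \cite{BDLM}. What is available in general is a list of equivalent conditions, given in \cite{BDLM} for functions and by Daniilidis and Tapia-Garc\'ia \cite{DT} for smooth sweeping processes. The latter authors introduced an \emph{oriented} modulus $\|D^*S(t,x)|^+$, which measures the retreat of $S(t)$ and ignores its expansion. Under assumptions of existence, regularity and continuity, they showed that three properties are equivalent: this modulus can be desingularized; piecewise orbits have bounded length; the oriented talweg $\varphi^\uparrow(t)=\sup_x\|D^*S(t,x)|^+$ is integrable.

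One would like to verify these properties from the data of a problem. Often the moving set is not part of the data: it is a front with a prescribed normal speed, or a sublevel set of the solution of a Hamilton--Jacobi equation. Such a set inherits the irregularity of its initial condition, so it need not be definable, even if its law of motion is. We prove that a definable speed is enough. In the smooth case, the basic estimate reads as follows. Let $V(t,x)\ge0$ be definable, upper semicontinuous in $x$, and zero for $x$ outside a fixed ball. If the graph $\cS$ of $S$ is a $\cC^1$ domain and $\|D^*S|^+\ge V$ on $\partial\cS$, then
\begin{equation}\label{basic}
\int\ \sup\{V(t,x):(t,x)\in\partial\cS\}\,dt\ \le\ C,
\end{equation}
where $C$ \emph{does not depend on} $S$. The supremum of $V(t,\cdot)$ over $\R^n$ may be infinite for every $t$. The estimate says that the boundary cannot stay long in the region where $V$ is large, although this region may move, split and merge.

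Passing from the slope of a function to the function itself has been studied for other properties. A continuous function with compact sublevel sets and finite slope is determined by its slope and its values at critical points \cite{DS}, and there are convexity criteria in terms of the slope \cite{BCiD,BDL}. The closest result that we know of is due to Bardi and Kouhkouh \cite[Theorem~3.6]{BK}. They prove an inequality of \L ojasiewicz type along the optimal trajectories of the autonomous equation $\|\nabla f\|=w(x)$, under a growth condition on $w$ near its zeros. For sweeping processes, that equation corresponds to nested sets and a speed independent of time. Here the speed depends on time, the sets need not be nested, and no growth condition is imposed. Our results are the following.

\begin{itemize}
\item If the speed of retreat of a bounded process is comparable to a function $V$ as above, then the oriented talweg is integrable and the oriented modulus can be desingularized. Catching-up sequences, and orbits driven by Fr\'echet normals, have bounded length (Theorem~A). The graph need only be closed, and the bounds are uniform over definable families of speeds. The orientation introduced in \cite{DT} is indispensable here (Example~\ref{ex:sym}).

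\item A locally Lipschitz function satisfies the K\L-inequality on a compact definable set if its subgradient norms are comparable there to $w(x,f(x))$, with $w$ definable and lower semicontinuous in $x$ (Theorem~B). This applies to a class of viscosity solutions. For discounted control problems with quadratic kinetic cost and definable potential, it gives a length bound independent of the discount rate.

\item Fronts of the equation $u_t=V(t,x)\|\nabla u\|$ advance by a bounded total amount, for all initial data, when $V$ is continuous, definable and zero outside a ball. Here $V$ may change sign and the time interval may be unbounded (Theorem~C).
\end{itemize}

To prove \eqref{basic}, we cover the superlevel sets of $V$ by finitely many nested families of compact sets, which we call funnels. The depth at which $S(t)$ first meets a funnel satisfies a scalar differential inequality with definable coefficients, whatever $S$ may be. Comparison with a differential equation then gives an integrable majorant.

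Section~\ref{s:prel} collects notation and the quoted tools. Section~\ref{s:main} contains the assumptions, the main statements and examples showing their limits. The proofs are in Section~\ref{s:proofs}.

\section{Notation and Preliminaries}\label{s:prel}

We follow \cite{RW}. The Fr\'echet and limiting normal cones to a set $A$ are $\hat N_A$ and $N_A$, and $\partial f$ is the limiting subdifferential. We write $\ex(A,B)=\sup_{x\in A}d(x,B)$ for the excess, $\dist$ for the Hausdorff distance, $\ell(\gamma)$ for the length of a curve, and $a^\pm=\max\{\pm a,0\}$. We use the conventions $1/0=+\infty$ and $1/\infty=0$. The supremum of an empty family of nonnegative numbers is $0$.

\subsection{Sweeping process, oriented modulus and oriented talweg}

Let $I$ be an open interval, possibly unbounded, and let $S:I\rightrightarrows\R^n$ have a graph $\cS$ which is closed in $I\times\R^n$. The interior and boundary of $\cS$ are taken in $I\times\R^n$. The \emph{speed of retreat} of a nonzero vector $(\alpha,u)\in\R\times\R^n$ is
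\[
v(\alpha,u):=\alpha^+/\|u\|,
\]
where $v(\alpha,0)=+\infty$ if $\alpha>0$ and $v(\alpha,0)=0$ if $\alpha<0$. The coderivative is $D^*S(t,x)(u)=\{\alpha:(\alpha,-u)\in N_\cS(t,x)\}$, and the oriented modulus of \cite{DT} is
\begin{align*}
\|D^*S(t,x)|^+&:=\sup\{\alpha^+:\alpha\in D^*S(t,x)(u),\ \|u\|\le1\}\\
&\phantom{:}=\sup\{v(\alpha,u):0\ne(\alpha,u)\in N_\cS(t,x)\}.
\end{align*}
The symmetric modulus $\|D^*S(t,x)\|^+$ has $|\alpha|$ in place of $\alpha^+$. The oriented talweg is $\varphi^\uparrow(t):=\sup_{x\in S(t)}\|D^*S(t,x)|^+$. We call $t$ a \emph{critical time} if $\varphi^\uparrow(t)=+\infty$.

An \emph{orbit} is an absolutely continuous curve with $\gamma(t)\in S(t)$ for all $t$ and $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$ for almost all $t$. We call it \emph{regular} if this holds with $\hat N_{S(t)}$. Every orbit is regular if the values of $S$ are convex. The same is true if $\cS$ is a \emph{$\cC^1$ domain}, that is, a full-dimensional $\cC^1$ submanifold with boundary. Indeed, at a boundary point where $\gamma$ is differentiable, the outer normal $(\alpha,u)$ is orthogonal to $(1,\dot\gamma(t))$. Hence $u\neq0$, and $S(t)$ is a $\cC^1$ domain near $\gamma(t)$.

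We shall use the following consequence of \cite[Theorem~6.36]{RW} and compactness.
\begin{enumerate}
\item[(R)] Let $z\in\cS$, and let $E\subset\R^{n+1}$ be compact with $\langle\nu,\xi\rangle<0$ for all $\xi\in E$ and all nonzero $\nu\in N_\cS(z)$. Then there are $\varepsilon>0$ and an open set $E'\supset E$ such that $z'+\delta E'\subset\cS$ whenever $z'\in\cS$, $\|z'-z\|<\varepsilon$ and $0<\delta<\varepsilon$.
\end{enumerate}

\subsection{Tools from o-minimal geometry}

We fix an o-minimal structure on the real field, and \emph{definable} means definable in it, with real parameters. A function $V$ with values in $[0,+\infty]$ is definable if $1/(1+V)$ is. We use freely the monotonicity theorem, $\cC^1$ cell decomposition, definable choice, and the uniform bound on the finite members of a definable family \cite{vdD}. We also need the following results.

\begin{enumerate}
\item[(O1)] \emph{Triviality and triangulation} \cite[Chapters~8 and~9]{vdD}. The parameter set of a definable family of sets has a finite definable partition over each piece of which the family is definably homeomorphic to a product, compatibly with the projection. Every compact definable set is definably homeomorphic to a compact polyhedron.

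\item[(O2)] \emph{Fiberwise continuity} \cite[Chapter~6, \S2]{vdD}. Let $J$ be an interval and let $F:J\times X\to\R$ be bounded and definable, with $F(t,\cdot)$ continuous for every $t$. Then $F$ is continuous after finitely many points are removed from $J$.

\item[(O3)] \emph{Smoothing} \cite{Th}. If $F$ and $\varepsilon>0$ are continuous definable functions on an open set, there is a definable $\cC^1$ function $G$ with $|G-F|<\varepsilon$.

\item[(O4)] \emph{Pfaffian closure} \cite{Sp}. The given structure has an o-minimal expansion $\cP$ with the following properties. If $J$ is an open interval and $G:J\times\R\to\R$ is definable and $\cC^1$, then every solution $y:J\to\R$ of $y'=G(t,y)$ is $\cP$-definable. Primitives of continuous $\cP$-definable functions on an interval are $\cP$-definable.
\end{enumerate}

\section{Desingularization from the speed}\label{s:main}

\subsection{Assumptions, setting}

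Fix $R>0$ and let $\mathbb B$ be the closed ball of radius $R$ centered at the origin of $\R^n$.

\begin{definition}[tame speed]
A \emph{tame speed} is a definable function $V:\R\times\R^n\to[0,+\infty]$ such that each $V(t,\cdot)$ is upper semicontinuous and vanishes outside $\mathbb B$. A constant depending on $V$ is called \emph{uniform} if, for every definable family of tame speeds, one value serves all its members. We use this word in the same way for other definable data.
\end{definition}

\begin{ass*}
Let $V$ be a tame speed, let $\Lambda\ge1$, and let $S:I\rightrightarrows\R^n$ have closed graph. We consider two conditions, each required for all $(t,x)\in\cS$ and all nonzero $(\alpha,u)\in N_\cS(t,x)$:
\[
\mathrm{(T1)}\quad v(\alpha,u)\ge V(t,x),\qquad\qquad \mathrm{(T2)}\quad v(\alpha,u)\le\Lambda V(t,x).
\]
\end{ass*}

\noindent These conditions concern only $\partial\cS$. For a $\cC^1$ domain they say that
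\[
V(t,x)\le\|D^*S(t,x)|^+\le\Lambda V(t,x)\qquad\text{on }\partial\cS .
\]
Where $V=0$, the set $S(t)$ is free to expand at any speed. If the $\cC^1$ domain $\cS\subset I\times\mathbb B$ is itself definable, we can take for $V$ its oriented modulus, extended by zero. In general, neither $\cS$ nor its modulus is definable.

\subsection{Theorem A (sweeping processes)}

\begin{theoremA*}
For every tame speed $V$ there is a uniform constant $C$ with the following property. Let $S:I\rightrightarrows\mathbb B$ have closed graph and satisfy \textup{(T1)} and \textup{(T2)}. Then there are a set $Z\subset I$ of at most $C$ points and a continuous $\cP$-definable function $\theta:I\to[0,\Lambda C]$, of class $\cC^1$ with $\theta'>0$ on $I\setminus Z$, such that:
\begin{enumerate}
\item[a)] \textbf{(Integrability of the talweg)} $\varphi^\uparrow\le\theta'$ on $I\setminus Z$. In particular, there are at most $C$ critical times, and $\int_I\varphi^\uparrow\le\Lambda C$.

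\item[b)] \textbf{(Desingularization)} The function $\Psi=\theta^{-1}$ satisfies
\[
\|D^*(S\circ\Psi)(r,x)|^+\le1\qquad\text{for all }r\in\theta(I\setminus Z),\ x\in S(\Psi(r)).
\]

\item[c)] \textbf{(Length of orbits)} Every regular orbit on $[t_1,t_2]$ has length at most $\theta(t_2)-\theta(t_1)$.

\item[d)] \textbf{(Length of catching-up sequences)} If $[t_1,t_2]\subset I\setminus Z$, then
\[
\ex(S(t_1),S(t_2))\le\theta(t_2)-\theta(t_1).
\]
Moreover, $\sum_i\ex(S(t_i),S(t_{i+1}))\le\Lambda C$ for every increasing sequence $(t_i)$ in $\mathrm{dom}(S)$. In particular, $\sum_i\|x_{i+1}-x_i\|\le\Lambda C$ if $x_0\in S(t_0)$ and $x_{i+1}\in\mathrm{Proj}_{S(t_{i+1})}(x_i)$ for all $i$.
\end{enumerate}
\end{theoremA*}

For instance, one constant serves all the speeds $V/\varepsilon$, $\varepsilon>0$. If $V$ is the positive part of a polynomial in $(t,x)$ on $\R\times\mathbb B$, then $C$ depends only on $n$, $R$ and the degree. The assumptions (A1) and (A3) of \cite{DT} are not needed, and their assumption (A2), that critical times are isolated from the right, is now a conclusion.

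\subsection{Theorem B (K\L-inequality)}

\begin{theoremB*}
Let $K\subset\mathbb B$ be compact and definable, and let $w:K\times\R\to[0,+\infty]$ be definable and lower semicontinuous in its first variable. There is a uniform constant $C$ with the following property. Let $f$ be locally Lipschitz near $K$, and suppose that for some $\Lambda\ge1$,
\begin{equation}\label{slope}
\Lambda^{-1}w(x,f(x))\le\|p\|\le w(x,f(x))\qquad\text{for all }x\in K,\ p\in\partial f(x).
\end{equation}
Then there are a set $Z$ of at most $C$ values and a continuous increasing $\cP$-definable function $\psi:\R\to[0,\Lambda C]$, of class $\cC^1$ outside $Z$, such that
\[
\psi'(f(x))\,\|p\|\ge1\qquad\text{for all }x\in K\setminus f^{-1}(Z),\ p\in\partial f(x).
\]
In particular, $f$ takes at most $C$ values on $\{x\in K:0\in\partial f(x)\}$.
\end{theoremB*}

Inequality \eqref{KL} is the case $w=\|\nabla f\|$. Since $\cP$ is o-minimal, $\psi'$ is nonincreasing or bounded immediately to the right of any given value. Hence $\psi$ can be taken concave there, as is usual in the analysis of descent methods. The function $f$ need not be definable in any o-minimal structure: the squared distance to an arbitrary nonempty closed set satisfies \eqref{slope} with $w(x,r)=2\sqrt{r^+}$.

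\begin{corollary}[viscosity solutions]\label{cor:HJ}
Let $\Omega$ be an open set containing the compact definable set $K$, and let $H:\Omega\times\R\times\R^n\to\R$ be continuous. Suppose that
\[
c_1\|p\|^m\le H(x,r,p)-H(x,r,0)\le c_2\|p\|^m,
\]
where $c_1,c_2>0$ and $m>0$ is rational, and that $H(\cdot,\cdot,0)$ is definable on $K\times\R$. Then every locally Lipschitz viscosity solution of $H(x,f,\nabla f)=0$ in $\Omega$ satisfies \eqref{slope}, and hence the conclusion of Theorem~B, with
\[
w(x,r)=\big(H(x,r,0)^-/c_1\big)^{1/m},\qquad\Lambda=(c_2/c_1)^{1/m}.
\]
\end{corollary}

No boundary condition, convexity in $p$ or monotonicity in $r$ is required.

\begin{corollary}[optimal trajectories]\label{cor:control}
Let $W:\R^n\to\R$ be bounded and continuous, and definable on $\mathbb B$. There is $C$ such that, for every $\lambda>0$, every curve in $\mathbb B$ that minimizes
\[
\int_0^\infty e^{-\lambda t}\Big(\tfrac12\|\dot\gamma(t)\|^2+W(\gamma(t))\Big)\,dt
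\]
among the curves of $\R^n$ with the same initial point has length at most $C$. In particular, it converges.
\end{corollary}

\subsection{Theorem C (fronts)}

Here $V$ is a signed normal velocity. The model case is $H(t,x,p)=V(t,x)\|p\|$.

\begin{theoremC*}
Let $V:I\times\R^n\to\R$ be continuous, definable, and zero for $x\notin\mathbb B$. There is a uniform constant $C$ with the following property. Let $\Lambda\ge1$, let $H$ be continuous with
\begin{equation}\label{Hbounds}
(V^+-\Lambda V^-)(t,x)\,\|p\|\le H(t,x,p)\le(\Lambda V^+-V^-)(t,x)\,\|p\|,
\end{equation}
and let $u$ be a continuous viscosity solution of $u_t=H(t,x,\nabla u)$ in $I\times\R^n$. Fix $c\in\R$ and put $O(t)=\{x:u(t,x)>c\}$. Then there is a continuous increasing $\theta:I\to[0,\Lambda C]$ such that
\[
\ex(O(t_2),O(t_1))\le\theta(t_2)-\theta(t_1)\qquad\text{for all }t_1<t_2 .
\]
\end{theoremC*}

In particular, $t\mapsto d(x,O(t))+\theta(t)$ is nondecreasing for every $x$, so $O(t)$ has a Painlev\'e--Kuratowski limit as $t\to\sup I$. Replacing $u$ by $-u$ gives the same statements for the opposite phase $\{u<c\}$.

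\subsection{Limits of the results}

\begin{example}[the orientation is needed]\label{ex:sym}
Let $g(x)=x^2/(1-x^2)$ and
\[
\cS=\Big\{(t,x)\in\R\times(-1,1):\ t-g(x)\in\bigcup_{j\ge0}[2j,2j+1]\Big\}.
\]
This is a closed smooth domain of $\R^2$. On its boundary, the symmetric modulus equals the semialgebraic function $1/|g'(x)|=(1-x^2)^2/(2|x|)$. Nevertheless, every time $2j+1$ is critical, and $\varphi^\uparrow\ge1/6$ on every interval $[2j+1,2j+2]$. Thus Theorem~A fails if the hypothesis is placed on the symmetric modulus.

It also matters that (T1) is required for every normal. The map $S(t)=\{(\cos t,\sin t)\}$ has oriented modulus $1$ and an orbit of infinite length.
\end{example}

\begin{example}[a definable equation is not enough]
In $\R^2$, let $\vartheta$ be the polar angle and $\rho=\|x\|-1$. Put $f=\rho^3(2+\sin(\vartheta+6\log\rho))$ for $\rho>0$, and $f=0$ otherwise. This $\cC^1$ function solves $\rho\,\partial_\rho f-6\,\partial_\vartheta f=3f$, a linear equation with semialgebraic coefficients. Along the spiral $\vartheta+6\log\rho=\pi$ we have $f=2\rho^3$ and $\|\nabla f\|\le f/2$. Hence \eqref{KL} fails at $\bar r=0$. The equation must control the norm of the gradient, as in \eqref{slope}.
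\end{example}

\begin{example}[the structure must be enlarged]
Let $f(x)=e^{-1/x}$ for $x>0$, and $f(x)=0$ otherwise. On $K=[0,1]$ it satisfies \eqref{slope} with $\Lambda=1$ and the semialgebraic function $w(x,r)=r^+/x^2$, $w(0,r)=0$. Any desingularizing function satisfies $\psi(r)-\psi(0)\ge1/|\log r|$ for small $r>0$. Thus $\psi$ is not semialgebraic, and there is no \L ojasiewicz exponent.
\end{example}

\section{Proofs}\label{s:proofs}

All three theorems follow from a precise form of \eqref{basic}, Theorem~\ref{thm:key} below. Its hypothesis is an invariance property, analogous to that of past sets in Lorentzian geometry.

\begin{definition}[slow curves, retreating sets]
Let $V$ be a tame speed. A curve $\gamma:[t_0,t_1]\to\R^n$, with $t_0<t_1$, is \emph{slow} if it is $k$-Lipschitz for some $k$ with $0\le k<\inf_tV(t,\gamma(t))$. A closed subset $\cS$ of $I\times\R^n$ is \emph{retreating} for $V$ if every slow curve with $[t_0,t_1]\subset I$ satisfies
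\begin{equation}\label{retreat}
(t_1,\gamma(t_1))\in\cS\quad\Longrightarrow\quad(t_0,\gamma(t_0))\in\inte\cS .
\end{equation}
We always write $S(t)=\{x:(t,x)\in\cS\}$.
\end{definition}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:retreat}
If $S$ has closed graph and satisfies \textup{(T1)}, then $\cS$ is retreating for $V$.
\end{lemma}

\begin{proof}
Let $\gamma$ be slow with constant $k$, put $z(t)=(t,\gamma(t))$, and assume $z(t_1)\in\cS$. Whenever $z(t)\in\cS$, (T1) gives $\alpha>k\|u\|$ for all nonzero $(\alpha,u)\in N_\cS(z(t))$. Hence (R) applies at $z(t)$ to $E=\{-1\}\times\{\xi:\|\xi\|\le k\}$. Note that $z(t-\delta)\in z(t)+\delta E$.

Let $\tau$ be the least time with $z([\tau,t_1])\subset\cS$. By (R) at $z(\tau)$, we have $\tau=t_0$. Now apply (R) at $z(t_0)$, with $z'=z(t_0+\delta)$ and $\delta$ small. The open set $z'+\delta E'\subset\cS$ contains $z(t_0)$.
\end{proof}

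\begin{lemma}[Lipschitz selections]\label{lem:sel}
Let $A:[t_0,t_1]\rightrightarrows\R^n$ have nonempty compact values and be $k$-Lipschitz for the Hausdorff distance. Every point of $A(t_1)$ is the endpoint of a $k$-Lipschitz selection of $A$.
\end{lemma}

\begin{proof}
This is classical. Starting from the given point, project successively on the values of $A$ along a partition, backwards in time, and interpolate linearly. The resulting curves are $k$-Lipschitz. As the mesh tends to zero, a subsequence converges uniformly to a selection.
\end{proof}

The next lemma is the talweg argument of Kurdyka \cite{K} and of Daniilidis and Drusvyatskiy \cite[Theorem~4.4]{DD}, carried out with parameters. Uniform bounds based on the talweg also appear in \cite{DK}.

\begin{lemma}[definable desingularization with parameters]\label{lem:DD}
Let $X\subset\R^m$ be a compact box with nonempty interior. Let $F_q:J_q\times X\to\R$ be a definable family of continuous functions, where the $J_q$ are open intervals. Suppose that $|F_q|\le M$ and that every $F_q(t,\cdot)$ is $M$-Lipschitz. Then there are a constant $L$ and a definable family of continuous nondecreasing functions $\sigma_q:J_q\to[0,L]$ such that
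\[
|F_q(t,z)-F_q(t',z)|\le|\sigma_q(t)-\sigma_q(t')|\qquad\text{for all }t,t'\in J_q,\ z\in X .
\]
\end{lemma}

\begin{proof}
All choices are made definably in $q$, which we omit. Let $D$ be the set of points of $J\times\inte X$ near which $F$ is $\cC^1$. Its complement in $J\times X$ has dimension at most $m$, so the slice $D_t$ is nonempty for all but finitely many $t$. Put $\beta(t)=\sup_{z\in D_t}|\partial_tF(t,z)|$.

Let $z(t)\in D_t$ be a definable selection, and put $z_0(t)=F(t,z(t))$. Outside a finite set, the chain rule gives
\begin{equation}\label{chain}
|\partial_tF(t,z(t))|\le|z_0'(t)|+M\sum_{i=1}^m|z_i'(t)| .
\end{equation}
When the selection ranges over a definable family, the functions $z_0,\dots,z_m$ are uniformly bounded, and they are $\cC^1$ and monotone on a bounded number of intervals covering all but finitely many points. So the integral of the right-hand side of \eqref{chain} is bounded over the family.

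If $\beta$ were infinite on an interval, we could choose there selections with $|\partial_tF(t,z(t))|\ge k$, definably in $k>0$. This contradicts the preceding bound for large $k$. Hence $\beta$ is finite outside a finite set, and we can choose $z(t)$ with $|\partial_tF(t,z(t))|\ge\beta(t)/2$.

Let $\sigma(t)$ be twice the integral of the right-hand side of \eqref{chain} from $\inf J$ to $t$. This function is continuous and uniformly bounded, and $\sigma'\ge\beta$ outside a finite set. It is definable in $(q,t)$, since it is a weighted sum of a bounded number of increments of the $z_i$ over their intervals of monotonicity.

For $z$ outside a set of dimension less than $m$, all but finitely many points of $J\times\{z\}$ belong to $D$. Integration gives the inequality for these $z$, and continuity gives it for all $z$.
\end{proof}

\subsection{Funnels}

\begin{definition}[funnel]
A \emph{funnel of size $L$} for $V$ consists of an open interval $J$ and definable maps
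\[
B:J\times[0,L]\rightrightarrows\mathbb B,\qquad\mu:J\times[0,L]\to[0,+\infty],\qquad\sigma:J\to[0,L]
\]
with the following properties.
\begin{enumerate}
\item[(F1)] The sets $B(t,s)$ are compact and nondecreasing in $s$, and $B(t,0)$ is a single point $p(t)$, the \emph{tip}.
\item[(F2)] The function $\sigma$ is $\cC^1$ with $\sigma'>0$, and
\[
\dist(B(t,s),B(t',s'))\le|\sigma(t)-\sigma(t')|+|s-s'| .
\]
\item[(F3)] The function $\mu$ is continuous and nonincreasing in $s$, with $\mu(t,L)=0$, and $V(t,\cdot)\ge\mu(t,s)$ on $B(t,s)$.
\end{enumerate}
The funnel \emph{covers} $(t,x)$ if $t\in J$ and there is $s$ with $x\in B(t,s)$ and $\mu(t,s)=V(t,x)$.
\end{definition}

\begin{proposition}[covering by funnels]\label{prop:funnels}
For every tame speed $V$ there are a uniform constant $L$, a set $Z_0$ of at most $L$ times, and at most $L$ funnels of size $L$ which together cover $(\R\setminus Z_0)\times\mathbb B$. When $V$ ranges over a definable family, the funnels range over finitely many definable families.
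\end{proposition}

\begin{proof}
Let $V$ belong to a definable family with parameter $q$. We carry out each construction with $q$ as an additional variable, and omit it from the notation. To \emph{subdivide} an interval means to remove a number of points bounded independently of $q$, and to treat the remaining intervals separately. The removed points form $Z_0$.

\smallskip
\emph{Step 1: components of the superlevel sets.} Put $g=1/(1+V)\in[0,1]$, and consider the compact sets
\[
A(t,y)=\{x\in\mathbb B:g(t,x)\le y\},\qquad y\in[0,2].
\]
Apply (O1) and cell decomposition, and subdivide $\R$. Over each resulting interval $J$ we obtain continuous definable functions $0=y_0<y_1<\dots<y_m=2$, with $m$ uniformly bounded, such that $A$ is trivial over each open band between two consecutive graphs.

Fix such a band $U=\{(t,y):t\in J,\ y_-(t)<y<y_+(t)\}$. The connected components of the graph of $A|_U$ are uniformly bounded in number. Each is the graph of a Hausdorff continuous map $A'$ on $U$ with nonempty, compact, connected values. This map is nondecreasing in $y$. Indeed, if $x\in A'(t,y)$ and $y<y'<y_+(t)$, the segment $\{t\}\times[y,y']\times\{x\}$ lies in the graph of $A|_U$, and hence in a single component.

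Define $A'(t,y_-(t))$ as the intersection of the sets $A'(t,y)$, and $A'(t,y_+(t))$ as the closure of their union. Then $A'(t,\cdot)$ is continuous and nondecreasing on $[y_-(t),y_+(t)]$, and $g(t,\cdot)\le y$ on $A'(t,y)$. The set $T(t):=A'(t,y_-(t))$ is nonempty, compact and connected, being a nested intersection of such sets. Moreover, for $x\in\mathbb B$,
\begin{equation}\label{cover}
y_-(t)\le g(t,x)<y_+(t)\quad\Longrightarrow\quad x\in A'(t,g(t,x))\ \text{ for some component }A'.
\end{equation}
When $g(t,x)=y_-(t)$, this holds because $x$ belongs to the same component for all $y\in(y_-(t),y_+(t))$.

\smallskip
\emph{Step 2: contraction to a tip.} By (O1), after subdividing $J$ we have $T(t)=\chi_t(P)$. Here $P$ is a compact connected polyhedron from a finite list, and $(\chi_t)$ is a definable family of homeomorphisms. List the closed simplices of $P$ so that each one after the first has a vertex in the union of the preceding ones. Add them one at a time, growing each from that vertex by homotheties (the first from any vertex). This gives a semialgebraic, continuous, nondecreasing family of compact sets $P_\lambda$, $\lambda\in[0,1]$, with $P_0$ a point and $P_1=P$.

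For $\lambda\in[0,3]$, define a level $y=y(t,\lambda)$ and a set $\tilde B(t,\lambda)$ by
\[
\begin{array}{lll}
y=y_-, & \tilde B=\chi_t(P_\lambda), & \lambda\in[0,1],\\[2pt]
y=y_-+(\lambda-1)(y_+-y_-),\quad & \tilde B=A'(t,y), & \lambda\in[1,2],\\[2pt]
y=y_++\lambda-2, & \tilde B=A'(t,y_+),\quad & \lambda\in[2,3].
\end{array}
\]
Put $\tilde\mu=(1/y-1)^+$. For fixed $t$, both $\tilde B$ and $\tilde\mu$ are continuous in $\lambda$, the first nondecreasing and the second nonincreasing. We have $\tilde\mu(t,3)=0$ and $V(t,\cdot)\ge\tilde\mu(t,\lambda)$ on $\tilde B(t,\lambda)$. By \eqref{cover}, for every $x\in\mathbb B$ there are a band, a component and a value $\lambda$ with $x\in\tilde B(t,\lambda)$ and $\tilde\mu(t,\lambda)=V(t,x)$.

\smallskip
\emph{Step 3: Lipschitz dependence on the depth.} Let $X=[-R,R]^n$. For nonempty compact subsets of $X$ we have $\dist(A_1,A_2)=\sup_{z\in X}|d(z,A_1)-d(z,A_2)|$. Apply Lemma~\ref{lem:DD} to $(\lambda,z)\mapsto d(z,\tilde B(t,\lambda))$, with $\lambda\in(0,3)$ as time and $(q,t)$ as parameter. Add $\lambda$ to the resulting function, extend it continuously to $[0,3]$, and subtract its value at $0$. We obtain a definable family of increasing homeomorphisms $\omega_t:[0,3]\to[0,\omega_t(3)]\subset[0,L]$, with $L$ uniform and
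\[
\dist(\tilde B(t,\lambda),\tilde B(t,\lambda'))\le|\omega_t(\lambda)-\omega_t(\lambda')| .
\]
For $s\in[0,L]$, let $B(t,s)$ and $\mu(t,s)$ be the values of $\tilde B$ and $\tilde\mu$ at $\lambda=\omega_t^{-1}(\min\{s,\omega_t(3)\})$. Then $B$ is $1$-Lipschitz in $s$.

\smallskip
\emph{Step 4: dependence on time.} The function $F(t,(s,z))=d(z,B(t,s))$ is bounded and $2$-Lipschitz in $(s,z)\in[0,L]\times X$. By (O2), after subdividing $J$, both $F$ and $1/(1+\mu)$ are continuous. A second application of Lemma~\ref{lem:DD}, now with $t$ as time, gives a function $\sigma$ satisfying the inequality in (F2). Add $1+t/\sqrt{1+t^2}$ to it and subdivide once more, so that $\sigma$ is $\cC^1$ with $\sigma'>0$. Finally, enlarge $L$, extending $B$ and $\mu$ as constants in $s$.
\end{proof}

\subsection{The boundary estimate}

Slow curves can follow a funnel in the part where $\mu$ exceeds the speed $\sigma'$ of the funnel itself. Whenever the sets below are nonempty, put
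\[
s_0(t)=\max\{s:\mu(t,s)\ge2\sigma'(t)\},\qquad s_\infty(t)=\max\{s:\mu(t,s)=+\infty\}.
\]
By (F3), $\mu(t,s_0(t))=2\sigma'(t)$. We call a funnel \emph{prepared} if $s_0$ is defined, $\cC^1$ and monotone on $J$, and $s_\infty$ is either nowhere defined, or defined and $\cC^1$ on $J$.

\begin{lemma}[barrier]\label{lem:barrier}
Let $\cS$ be retreating for $V$. Consider a prepared funnel of size $L$ on $J=(a,b)\subset I$, and suppose that $p(t)\notin S(t)$ for all $t\in J$. Then there is a continuous $\cP$-definable function $h:J\to(0,+\infty)$ with $\int_Jh\le13L+1$, such that
\[
\mu(t,s)\le h(t)\qquad\text{whenever }B(t,s)\cap S(t)\ne\emptyset .
\]
\end{lemma}

\begin{proof}
Put $e=2\sigma'+|s_0'|$. This function is definable, continuous and positive, and $\int_Je\le3L$. Define
\[
\zeta(t)=\min\big(\{s_0(t)\}\cup\{s:B(t,s)\cap S(t)\neq\emptyset\}\big),\qquad\phi(t)=\mu(t,\zeta(t)).
\]
Since $\cS$ is closed and $B$ is continuous with compact values, the minimum exists and $\zeta$ is lower semicontinuous. By (F3), $\phi$ is upper semicontinuous, and it suffices to find $h\ge\phi$.

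\smallskip
\emph{Step 1: a differential inequality.} We claim that for every $t\in J$,
\begin{equation}\label{dini}
\liminf_{\delta\searrow0}\frac{\zeta(t)-\zeta(t-\delta)}{\delta}\ \ge\ \mu(t,\zeta(t))-e(t).
\end{equation}
If $\zeta(t)=s_0(t)$, the right-hand side equals $-|s_0'(t)|$, and \eqref{dini} follows from $\zeta\le s_0$.

Suppose that $\zeta(t)<s_0(t)$. Then there is $x\in B(t,\zeta(t))\cap S(t)$, and $\zeta(t)>0$ because $p(t)\notin S(t)$. Also $\phi(t)\ge2\sigma'(t)$. Take $0<\kappa<\phi(t)-\sigma'(t)$, and put $\eta(\tau)=\zeta(t)-\kappa(t-\tau)$. For all small $\delta$, we have $\eta>0$ on $[t-\delta,t]$ and, by continuity,
\[
k:=\kappa+\max_{[t-\delta,t]}\sigma'\ <\ \min_{\tau\in[t-\delta,t]}\mu(\tau,\eta(\tau)).
\]
By (F2), the map $\tau\mapsto B(\tau,\eta(\tau))$ is $k$-Lipschitz on $[t-\delta,t]$. Lemma~\ref{lem:sel} gives a $k$-Lipschitz selection ending at $x$, and this selection is slow by (F3). By \eqref{retreat}, it starts in $S(t-\delta)$. Hence $\zeta(t-\delta)\le\zeta(t)-\kappa\delta$, which proves \eqref{dini}.

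\smallskip
\emph{Step 2: comparison with a differential equation.} Let $N:J\to(0,+\infty)$ be continuous and definable. We show that there is a continuous $\cP$-definable function $h_N>0$ with
\begin{equation}\label{trunc}
\min\{\phi,N\}\le h_N,\qquad\int_Jh_N\le13L+1 .
\end{equation}
Put $m(t,s)=\min\{\mu(t,s),N(t)\}$, extended to $s\in\R$ as a constant in $s$ on each of $(-\infty,0]$ and $[L,+\infty)$. By (O3), there is a definable $\cC^1$ function $G$ on $J\times\R$ with
\[
m-2e<G<m-e .
\]
As $-2e<G<N$, all solutions of $y'=G(t,y)$ exist on the whole of $J$. Take $t_j\searrow a$, and let $y_j$ be the solution with $y_j(t_j)=-1$.

We claim that $y_j<\zeta$ on $[t_j,b)$. Otherwise, by lower semicontinuity, there is a first time $t>t_j$ with $\zeta(t)\le y_j(t)$. If $\zeta(t)<y_j(t)$, then $\zeta<y_j$ just before $t$, since \eqref{dini} implies $\limsup_{\delta\searrow0}\zeta(t-\delta)\le\zeta(t)$. If $\zeta(t)=y_j(t)$, the right-hand side of \eqref{dini} exceeds $y_j'(t)$, and again $\zeta<y_j$ just before $t$. Both cases contradict the choice of $t$.

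Since $y_j'>-2e$, we have $-1-6L\le y_j<\zeta\le L$ on $[t_j,b)$. Pass to a subsequence that converges at one fixed time. By continuous dependence on the initial value, it converges on $J$ to a solution $y$ with $-1-6L\le y\le\zeta\le L$. By (O4), the continuous function $h_N:=y'+2e$ is $\cP$-definable. Since $m$ is nonincreasing in $s$,
\[
\min\{\phi(t),N(t)\}=m(t,\zeta(t))\le m(t,y(t))<h_N(t).
\]
Finally, $\int_Jh_N\le(7L+1)+6L$. This proves \eqref{trunc}.

\smallskip
\emph{Step 3: removing the truncation.} Suppose that $\phi(t)=+\infty$ for some $t$. Then $\zeta(t)\le s_\infty(t)$. As $s_\infty$ is $\cC^1$, \eqref{dini} gives $\zeta<s_\infty$ on an interval to the left of $t$, so $\phi=+\infty$ there. This contradicts \eqref{trunc} for large constant $N$. Hence $\phi$ is finite and, being upper semicontinuous, bounded on compact subsets of $J$.

Now take $N_1(t)=1+(t-a)^{-1}+(b-t)^{-1}$. This function is not integrable at either end of $J$, whether that end is finite or not. By o-minimality of $\cP$, the sign of $h_{N_1}-N_1$ is constant near each end. Since $h_{N_1}$ is integrable, $h_{N_1}<N_1$ near both ends, and there \eqref{trunc} gives $\phi<N_1$. Consequently, $\phi\le MN_1$ on $J$ for some constant $M$. The function $h=h_{MN_1}$ has the required properties.
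\end{proof}

\begin{theorem}[boundary estimate]\label{thm:key}
For every tame speed $V$ there is a uniform constant $C$ with the following property. If $\cS\subset I\times\R^n$ is retreating for $V$, there are a set $Z$ of at most $C$ points and a continuous $\cP$-definable function $h:I\setminus Z\to(0,+\infty)$ such that $\int_Ih\le C$ and
\[
V(t,x)\le h(t)\qquad\text{for all }(t,x)\in\partial\cS\text{ with }t\notin Z .
\]
\end{theorem}

\begin{proof}
Take the funnels of Proposition~\ref{prop:funnels}. After removing a uniformly bounded number of times, we may assume that each of them either is prepared or satisfies $\mu(\cdot,0)<2\sigma'$ throughout. Restrict them to $I$. For each funnel, on an interval $J=(a,b)$, we find a majorant of $V$ at the points of $\partial\cS$ that it covers.

If $\mu(\cdot,0)<2\sigma'$, we take $2\sigma'$, whose integral is at most $2L$.

Suppose that the funnel is prepared. Then $\mu(\cdot,0)\ge2\sigma'>\sigma'$, so the tip $p$ is a slow curve near every time of $J$. Applying \eqref{retreat} along a fine partition, we see that $p(t_1)\in S(t_1)$ implies $(t_0,p(t_0))\in\inte\cS$ for all $t_0<t_1$ in $J$. Hence there is $t^*\in[a,b]$, possibly infinite, such that
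\[
(t,p(t))\in\inte\cS\ \text{ on }(a,t^*),\qquad(t,p(t))\notin\cS\ \text{ on }(t^*,b).
\]
On $(t^*,b)$, Lemma~\ref{lem:barrier} gives the majorant, because $\partial\cS\subset\cS$.

On $(a,t^*)$, consider the closed set $\cS'=(I\times\R^n)\setminus\inte\cS$. It contains $\partial\cS$ and avoids the tip. By \eqref{retreat}, a slow curve that starts in $\cS'$ ends outside $\cS$, and therefore in $\inte\cS'$. So after reversal of time, $\cS'$ is retreating for $V(-t,x)$. The reversed funnel, with $L-\sigma(-t)$ in place of $\sigma$, is prepared. Lemma~\ref{lem:barrier} gives the majorant again.

Let $Z$ consist of those points of $I$ that belong to $Z_0$, are endpoints of the intervals $J$, or are among the times $t^*$. Let $h$ be the sum of $1/(1+t^2)$ and all the majorants, each extended by zero. Since $V=0$ for $x\notin\mathbb B$, these have the stated properties.
\end{proof}

\subsection{Proof of Theorem A}

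By Lemma~\ref{lem:retreat}, Theorem~\ref{thm:key} applies. Take its $Z$ and $h$, and put $\theta(t)=\Lambda\int_{\inf I}^th$. This function is $\cP$-definable by (O4).

\smallskip
\noindent\textbf{a)} The oriented modulus vanishes on $\inte\cS$. On $\partial\cS$ it is at most $\Lambda V$ by (T2). Hence $\varphi^\uparrow\le\Lambda h=\theta'$ outside $Z$.

\smallskip
\noindent\textbf{b)} Let $t=\Psi(r)\notin Z$. Since $\Psi$ is a $\cC^1$ diffeomorphism near $r$, the normals to the graph of $S\circ\Psi$ at $(r,x)$ are the vectors $(\Psi'(r)\alpha,u)$ with $(\alpha,u)\in N_\cS(t,x)$. Thus the oriented modulus is divided by $\theta'(t)$, and a) applies.

\smallskip
\noindent\textbf{d)} Let $[t_1,t_2]\subset I\setminus Z$, and choose $t_0<t_1$ with $[t_0,t_2]\subset I\setminus Z$. Suppose that some $y\in S(t_1)$ satisfies $d(y,S(t_2))>\theta(t_2)-\theta(t_1)$. For $\varepsilon>0$, the function
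\[
(t,x)\mapsto\|x-y\|-\theta(t)-\varepsilon\log(t-t_0)
\]
attains its minimum on $\cS\cap((t_0,t_2]\times\R^n)$, say at $(t,x)$. Comparison with $(t_1,y)$ shows that $t<t_2$ if $\varepsilon$ is small. Fermat's rule and the sum rule then give $(\alpha,u)\in N_\cS(t,x)$ with $\|u\|\le1$ and $\alpha=\theta'(t)+\varepsilon/(t-t_0)$. This contradicts a), and proves the first assertion.

For an increasing sequence in $\mathrm{dom}(S)$, at most $2|Z|$ of the intervals $[t_i,t_{i+1}]$ meet $Z$, and each of these contributes an excess of at most $2R$. The second assertion follows after enlarging $C$.

\smallskip
\noindent\textbf{c)} Let $t\notin Z$ be an interior time at which $-\dot\gamma(t)\in\hat N_{S(t)}(\gamma(t))$. By d), for small $\delta>0$ there is $x_\delta\in S(t)$ within distance $\theta(t)-\theta(t-\delta)$ of $\gamma(t-\delta)$. Thus
\[
x_\delta-\gamma(t)=-\delta\dot\gamma(t)+\xi_\delta,\qquad\|\xi_\delta\|\le\delta\theta'(t)+o(\delta).
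\]
By the definition of Fr\'echet normals, $\langle-\dot\gamma(t),x_\delta-\gamma(t)\rangle\le o(\delta)$. Dividing by $\delta$ gives $\|\dot\gamma(t)\|^2\le\theta'(t)\|\dot\gamma(t)\|$. Hence $\|\dot\gamma\|\le\theta'$ almost everywhere, and we integrate. \hfill$\Box$

\subsection{Proofs of Theorem B and its corollaries}

\begin{proof}[Proof of Theorem B]
Multiplying $f$ by a cutoff equal to $1$ near $K$, we may assume that $f$ is Lipschitz on $\R^n$. Put $S(t)=\{x:f(x)\le-t\}$ for $t\in\R$. Let $V(t,x)=1/w(x,-t)$ for $x\in K$, and $V(t,x)=0$ otherwise. This is a tame speed.

The boundary of $\cS$ consists of the points $(-f(x),x)$. The nonzero normals there are the positive multiples of $(1,p)$, $p\in\partial f(x)$ \cite[Theorems~8.9 and~9.13]{RW}. Their speed of retreat is $1/\|p\|$, so the upper bound in \eqref{slope} gives (T1). By Lemma~\ref{lem:retreat} and Theorem~\ref{thm:key},
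\[
1/w(x,f(x))\le h(-f(x))
\]
for all $x\in K$ such that $-f(x)$ is not one of at most $C$ exceptional times. Let $Z$ be the set of negatives of these times, and put $\psi(r)=\Lambda\int_{-\infty}^rh(-s)\,ds$. The lower bound in \eqref{slope} gives the conclusion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HJ}]
Put $a(x)=-H(x,f(x),0)$, a continuous function on $\Omega$. At points of differentiability the equation holds classically, so $c_1\|\nabla f\|^m\le a$. Limiting subgradients are convex combinations of limits of gradients. Hence $a\ge0$, and $c_1\|p\|^m\le a(x)$ for all $p\in\partial f(x)$.

If $p$ is a Fr\'echet subgradient at $x$, the supersolution property gives $H(x,f(x),p)\ge0$, and so $c_2\|p\|^m\ge a(x)$. This inequality passes to limiting subgradients. Together the two bounds give \eqref{slope}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
The value function $f$ is a Lipschitz viscosity solution of $\lambda f+\frac12\|\nabla f\|^2=W$; see \cite[Section~2.1]{BK} and \cite[Chapter~III]{BCD}. By the preceding proof, $W-\lambda f\ge0$, and \eqref{slope} holds on $\mathbb B$ with $\Lambda=1$ and
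\[
w_\lambda(x,r)=\sqrt{2(W(x)-\lambda r)^+}.
\]
These functions form a definable family. Hence Theorem~B gives $Z$ and $\psi$, with a constant $C$ independent of $\lambda$.

Let $\gamma$ be optimal, and put $r(t)=f(\gamma(t))$. The dynamic programming principle gives, almost everywhere,
\[
r'=\lambda r-W(\gamma)-\tfrac12\|\dot\gamma\|^2=-\tfrac12\big(w_\lambda(\gamma,r)^2+\|\dot\gamma\|^2\big)\le-w_\lambda(\gamma,r)\,\|\dot\gamma\| .
\]
Thus $r$ is nonincreasing, and $\dot\gamma=0$ almost everywhere on $\{r\in Z\}$. On the finitely many remaining intervals, $\psi'(r)\,w_\lambda(\gamma,r)\ge1$, because $\partial f$ has nonempty values. There $\|\dot\gamma\|\le-(\psi\circ r)'$. Summing over these intervals gives $\ell(\gamma)\le C$.
\end{proof}

\subsection{Proof of Theorem C}

We use a standard consequence of the Hopf--Lax formula and of comparison in cones of dependence \cite[Section~III.3]{BCD}. Let $k>0$, and let $u$ be a continuous subsolution of $u_t=k\|\nabla u\|$ near the cone $\{(\tau,y):t-\delta\le\tau\le t,\ \|y-x\|\le k(t-\tau)\}$. Then
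\begin{equation}\label{HL}
u(t,x)\le\max_{\|y-x\|\le k\delta}u(t-\delta,y).
\end{equation}
For supersolutions, the reverse inequality holds. In particular, a supersolution in an open set is nondecreasing along every $k$-Lipschitz curve whose graph lies in that set.

\smallskip
\emph{Step 1: the velocity on the front.} Let $\cS=\{u\le c\}$. The functions $V^\pm$, extended by zero for $t\notin I$, are tame speeds. Let $\gamma:[t_0,t_1]\to\R^n$ be slow for $V^+$, with constant $k$. By continuity, $V>k'$ on an open neighborhood $\mathcal N$ of its graph, for some $k'>k$. By \eqref{Hbounds}, $u$ is a supersolution of $u_t=k'\|\nabla u\|$ in $\mathcal N$.

Every point close to $(t_0,\gamma(t_0))$ is joined to $(t_1,\gamma(t_1))$ by the graph of a $k'$-Lipschitz curve in $\mathcal N$. To see this, extend $\gamma$ as a constant before $t_0$ and add a small affine function vanishing at $t_1$. Hence $u(t_1,\gamma(t_1))\le c$ implies $u\le c$ near $(t_0,\gamma(t_0))$. Thus $\cS$ is retreating for $V^+$.

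If $\gamma$ is slow for $V^-$, then $-u$ is a supersolution of $u_t=k'\|\nabla u\|$ near its graph, for some $k'>k$. Perturbing the final point instead, we find that $u(t_0,\gamma(t_0))\le c$ implies $u\le c$ near $(t_1,\gamma(t_1))$. So after reversal of time, $\cS$ is retreating for $V^-(-t,x)$.

Two applications of Theorem~\ref{thm:key} give a function $h>0$, with $\int_Ih$ bounded by a uniform constant $C$, such that $|V(t,x)|\le h(t)$ on $\partial\cS$ for all but finitely many $t$.

\smallskip
\emph{Step 2: the advance of the front.} Fix $t_1<t_2$ and $x\in O(t_2)$, and put $\rho(t)=d(x,O(t))$. For times near $[t_1,t_2]$ we have $H\le M\|p\|$, with some constant $M>0$. By \eqref{HL}, $\rho$ is finite on $[t_1,t_2]$ and $\rho(t)+Mt$ is nondecreasing there.

Let $t\in(t_1,t_2)$ be a nonexceptional time at which $\rho$ is differentiable. If $\rho(t)=0$, then $\rho'(t)=0$. Otherwise, let $y$ be a point of the closure of $O(t)$ nearest to $x$. As $O(t)$ is open, $y\notin O(t)$, and so $(t,y)\in\partial\cS$. For any $k>\Lambda h(t)$, we have $H\le k\|p\|$ near $(t,y)$. Applying \eqref{HL} at points of $O(t)$ tending to $y$ gives $\rho(t-\delta)\le\rho(t)+k\delta$ for small $\delta$. In both cases, $\rho'(t)\ge-\Lambda h(t)$.

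The increment of a nondecreasing function is at least the integral of its derivative. Applying this to $\rho(t)+Mt$, and using $\rho(t_2)=0$, we obtain $\rho(t_1)\le\Lambda\int_{t_1}^{t_2}h$. The theorem follows with $\theta(t)=\Lambda\int_{\inf I}^th$. \hfill$\Box$

\end{document}
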